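# Ideal Words Without Captions: Identifiability of Compositional Structures in Normalized Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The "ideal words" of a decomposable embedding are computed from captions that have already been organized into factors. We ask whether they are determined by the unlabeled cloud of embedding vectors, when that cloud is known only approximately. For unit-norm embeddings we find the precise answer. If two decomposable embeddings have clouds at Wasserstein distance $\varepsilon$, then their factorizations have a common refinement with total squared error $O(\varepsilon\sqrt{\log n/\log\log n})$, where $n$ bounds the number of values of a single factor. The bound does not depend on the dimension or on the number of factors, and it needs no separation, conditioning or non-Gaussianity assumption. The dependence on $n$ is optimal: incompatible factorizations appear once $\varepsilon$ is of order $\sqrt{\log\log n/\log n}$.

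## 1. Introduction

A caption such as "a red bike" combines a color with an object. Trager et al. [1] observed that CLIP embeddings of such captions are close to sums of vectors, one for each factor, which they called *ideal words*. The ideal word for "red" is found by averaging over the captions that contain that color. The experimenter therefore supplies the factorization, and the embedding is only asked to confirm it.

In this paper, we ask whether ideal words belong to the embedding or to the labeling. Suppose that the captions are erased, and that someone else arranges the same vectors into a different grid that is also nearly decomposable. Two harmless things can happen: the factors can be permuted, and they can be grouped differently, for example by merging color and material into "appearance." Can anything else happen? If so, unsupervised concept discovery has no well-defined target.

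For general vectors, unrelated factorizations exist already on a line. CLIP embeddings, however, are normalized. This plays no role in the theory of [1], but it changes the answer to our question. The main issue is quantitative. Decomposability is never exact, and in high dimension a product of spheres resembles a Gaussian, which factors along every subspace. Our contributions are the following:

- We measure the disagreement between two factorizations by the error of their best common refinement (Section 3).
- For unit-norm embeddings, we bound this error by $C\sqrt{\log n/\log\log n}$ times the distance between the unlabeled clouds, with an absolute constant $C$. When the factors cannot be subdivided, the ideal words themselves agree up to a permutation (Section 4).
- We show that this dependence on $n$ is optimal, and that orthogonality of the factors without normalization would tolerate only exponentially smaller errors (Section 4).

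## 2. Related Work

Decomposable embeddings were introduced in [1] and extended to higher-order interactions in [2]. Later work derives additive structure from independent attributes [3], and additive orthogonal structure from compositional generalization [4]. In all of these, the factors are given. Fel et al. [5] describe vision embeddings as Minkowski sums and point out that the summands are not identifiable in general.

Recovering independent vector-valued summands is the subject of independent subspace analysis, where factorizations are unique up to a Gaussian part [6]. Together with Lemma 3, this covers the case $\varepsilon=0$ of our theorem, which we do not claim as new. Approximate identifiability has been studied through moment gaps [7], through stability of the Kac–Bernstein characterization of Gaussians [8], and for perturbations of independent component analysis [9, 10]. To our knowledge, these bounds depend on the dimension or on a quantitative non-Gaussianity assumption. For balanced binary factors, dimension-free statements follow from the Friedgut–Kalai–Naor theorem [11]. We know of no earlier dimension-free bound for factors of arbitrary shape, nor of a determination of the tolerable error in terms of vocabulary size.

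Our proof borrows three classical ideas. These are the normal form for two projections [12], Pólya's iteration of a distributional identity to produce many small summands [13], and Esseen's Fourier bound on small-ball probabilities [14].

## 3. Common Refinements

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$ be a finite set of concepts. As in [1, Proposition 4], each factor carries arbitrary positive weights summing to one, and $z$ is drawn from their product. An embedding $u:\mathcal Z\to\mathbb R^d$ is *decomposable* if
$$u_z=u_0+u_{z_1}+\dots+u_{z_k}.$$
We center the ideal words, so that the random vectors $\xi_i:=u_{z_i}$ are independent with mean zero. The span $V_i$ of the values of $\xi_i$ is the *semantic space* of the $i$-th factor. The embedding is *normalized* if $|u_z|=1$ for all $z$.

The *cloud* of $u$ is the law of $X:=u_z$. It is what remains when the labels are erased. For random vectors we write $\|X\|^2=\mathbb E|X|^2$, and we let $W(X,X')$ be the minimum of $\|X-X'\|$ over all couplings of their laws.

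Now let $u'$ be a second decomposable embedding in $\mathbb R^d$, with its own concepts and weights. We denote its cloud by $X'$ and its ideal words by $\xi'_1,\dots,\xi'_l$.

**Definition 1 (Refinement error).** A *table* is a $k\times l$ array of independent, centered, finitely supported random vectors $w_{ij}$. We define
$$R(u,u'):=\inf_{\text{tables}}\ \sum_{i=1}^k W\Big(\sum_j w_{ij},\,\xi_i\Big)^2+\sum_{j=1}^l W\Big(\sum_i w_{ij},\,\xi'_j\Big)^2 .$$

A table is itself a system of ideal words with $kl$ factors. Thus $R$ is small when a single finer factorization gives $u$ if grouped by rows and $u'$ if grouped by columns. For normalized embeddings, the zero table shows that $R\le2$.

**Example 2.** With uniform weights, the classical identity
$$\{0,1\}+\{0,2,4\}=\{0,1,2\}+\{0,3\}$$
gives two embeddings with the same cloud and $R>0$. Center this example, repeat it in $m$ orthogonal coordinates, and rescale so that $\|X\|=1$. Then $R$ stays bounded below, although $\mathbb E(|X|-1)^2=O(1/m)$.

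Norms that are close to one on average are therefore not enough. Exact normalization has a stronger, though elementary, consequence.

**Lemma 3.** *If $u$ is decomposable and normalized, then its semantic spaces are mutually orthogonal, and the projection of $u_z$ onto each of them has a norm that does not depend on $z$.*

We write $P_i$ for the orthogonal projection onto $V_i$, after enlarging $V_1$ by the orthogonal complement of $\sum_iV_i$. Thus
$$\sum_iP_i=I,\qquad |P_iX|=r_i,\qquad \sum_i r_i^2=1$$
for constants $r_i$. The corresponding projections for $u'$ are $Q_1,\dots,Q_l$.

## 4. Identifiability of Ideal Words

In what follows, $C$ denotes an absolute constant that may change from line to line. We let $n\ge3$ be an upper bound for every $|\mathcal Z_i|$, and we set
$$\Lambda_n:=\sqrt{\log n/\log\log n}.$$

**Theorem 4 (Stable identifiability).** *If $u$ and $u'$ are decomposable and normalized, then*
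$$R(u,u')\le C\,\Lambda_n\,W(X,X').$$

Only the vocabulary of $u$ needs to be bounded. Suppose that one set of vectors has two labelings, each within root-mean-square distance $\varepsilon$ of a normalized decomposable embedding. Then $W(X,X')\le2\varepsilon$, so the two systems of ideal words have a common refinement with error $O(\Lambda_n\varepsilon)$.

**Proposition 5 (Sharpness).** *For every sufficiently large $n$, there are normalized decomposable embeddings $u,u'$, each with two uniformly weighted factors of $n$ values, such that*
$$W(X,X')\le C/\Lambda_n\qquad\text{and}\qquad R(u,u')\ge1/10.$$

Together, these statements locate the threshold. Accuracy $\varepsilon_n$ forces $R\to0$ if and only if $\varepsilon_n\Lambda_n\to0$.

Both conclusions of Lemma 3 are needed. If the factors are only required to be orthogonal, the proof of Proposition 5 gives incompatible factorizations already at distance $O(\sqrt{\log n}/n)$.

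The main step toward Theorem 4 can be phrased as a test that uses no labels. Given an orthogonal projection $Q$ and independent copies $X_1,X_2$ of $X$, define the *swapped* vector
$$S_QX:=QX_1+(I-Q)X_2 .$$
If swapping barely changes the cloud, then $Q$ nearly keeps every ideal word within its own semantic space.

**Proposition 6 (Swap test).** *If $u$ is decomposable and normalized, then for every orthogonal projection $Q$,*
$$\sum_{i=1}^k\|(I-P_i)Q\,\xi_i\|^2\le C\,\Lambda_n\,W(S_QX,X).$$

The proof examines the part of a factor that $Q$ moves out of its semantic space. Since the factor lies on a sphere, this part must be spread over many directions. Since swaps can be repeated, it must also be close to a sum of many small independent pieces. A random vector with few values can have both properties only if its variance is small.

When the factors cannot be subdivided, a common refinement is essentially a permutation.

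**Definition 7.** For $0<\gamma\le1$, a centered random vector $\xi$ is *$\gamma$-prime* if all finite families of independent centered vectors $w_j$ satisfy
$$W\Big(\sum_jw_j,\,\xi\Big)^2\ge\gamma\Big(\sum_j\|w_j\|^2-\max_j\|w_j\|^2\Big).$$

**Corollary 8.** *In Theorem 4, assume that all $\xi_i$ and $\xi'_j$ are $\gamma$-prime. Fix any coupling of the concepts $z,z'$, and let $\varepsilon=\|u_z-u'_{z'}\|$. Then there is a partial matching $\mathcal M$ between the factors such that, under this coupling,*
$$\sum_{(i,j)\in\mathcal M}\|\xi_i-\xi'_j\|^2+\sum_{i\text{ unmatched}}\|\xi_i\|^2+\sum_{j\text{ unmatched}}\|\xi'_j\|^2\le\frac{C\Lambda_n\varepsilon}{\gamma}.$$

In other words, the two labelings assign nearly the same ideal words to the same point.

**Example 9.** A factor that is uniform on the vertices of a regular simplex is $\gamma$-prime for an absolute constant $\gamma$, whatever the number of vertices. This is a statement of the type proved in [11].

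## 5. Conclusion

The unlabeled cloud of a normalized decomposable embedding determines its ideal words up to regrouping. The accuracy needed depends only on the vocabulary of one factor, and we have found its order.

Our results concern identifiability: they provide no efficient algorithm, and the constants are too large for numerical use. They also measure distance to embeddings that are both decomposable and normalized. This distance can exceed the residual reported in [1], and Example 2 shows that the distinction is necessary for bounds independent of $k$. Whether that residual alone suffices for a fixed number of factors remains open.

# Supplementary Material

Section A proves Lemma 3 and the swap test. Section B proves the remaining statements.

## A. Proof of the Swap Test

**Proof of Lemma 3.** Take values $a,a'$ of one factor and $b,b'$ of another, keeping the other factors fixed. The alternating sum of $|u_z|^2=1$ over these four concepts gives
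$$\langle u_a-u_{a'},\,u_b-u_{b'}\rangle=0.$$
Such differences span the semantic spaces, which are therefore orthogonal. Hence $1=\sum_i|P_iu_z|^2$. The $i$-th term depends only on $z_i$, so each term is constant. ∎

We say that a random vector $Y$ is *$\Pi$-split*, for an orthogonal projection $\Pi$, if $\Pi Y$ and $(I-\Pi)Y$ are independent. In that case $S_\Pi Y$ has the law of $Y$. Using two independent copies of an optimal coupling, and then the triangle inequality, we get
$$W(S_\Pi Y,S_\Pi Y')\le W(Y,Y'),\qquad W(S_\Pi Y,Y)\le2W(Y,Y')\ \text{ if $Y'$ is $\Pi$-split}.\tag{1}$$

**Notation for this section.** We set $X':=S_QX$, which is $Q$-split, and couple it with $X$ so that $\|X-X'\|=\varepsilon:=W(S_QX,X)$. We fix a factor and drop its index, writing $P=P_i$, $r=r_i$ and $\xi=\xi_i$. The vector $X$ is $P$-split. Its projection $A:=PX$ has norm $r$ and takes at most $n$ values. Let $\Delta=A_1-A_2$ be the difference of two independent copies of $A$.

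By the normal form for two projections [12], $\mathbb R^d$ is an orthogonal sum of lines and planes that are invariant under $P$ and $Q$. On each plane, $P$ and $Q$ project onto lines forming an angle $\theta\in(0,\pi/2)$. Let $K$ act as the scalar $\cos\theta\sin\theta$ on each plane and as zero on each line. Then $K$ commutes with $P$ and $Q$, and $|Kx|=|(PQ-QP)x|$ for all $x$. With $T:=PQP$, we have
$$|Kx|^2=|(I-P)Qx|^2=\langle(T-T^2)x,x\rangle\qquad\text{whenever }Px=x.\tag{2}$$
The two errors attached to this factor are
$$\eta:=\big\||PX'|-r\big\|,\qquad\kappa:=\|K(X-X')\|.$$

The first lemma uses the sphere.

**Lemma 10.** *With $b:=3r\eta$, we have $\operatorname{Var}(|K\Delta|^2)\le b^2$ and $\|\operatorname{Cov}(K\Delta)\|_F\le b$.*

*Proof.* Write $PS_QX=a+y+f$, where
$$a=\tfrac12(A_1+A_2),\qquad y=(T-\tfrac12P)\Delta,\qquad f=PQ(I-P)(X_1-X_2).$$
The vector $f$ is symmetric and independent of $(A_1,A_2)$. Exchanging $A_1$ and $A_2$ fixes $a$ and negates $y$. So each of the four vectors $a\pm y\pm f$ has the law of $PX'$.

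Let $\rho$ be the root mean square of their four norms. The triangle inequality in $\mathbb R^4$ gives $\|\rho-r\|\le\eta$. We have $|a|^2=r^2-|\Delta|^2/4$, and (2) gives $|y|^2=|\Delta|^2/4-|K\Delta|^2$. Since $\rho^2=|a|^2+|y|^2+|f|^2$, it follows that
$$\rho^2+|K\Delta|^2=r^2+|f|^2 .$$

Therefore $\sqrt{r^2+|K\Delta|^2}$ differs by at most $|\rho-r|$ from the independent variable $\sqrt{r^2+|f|^2}$, so its variance is at most $\eta^2$. Because $|K\Delta|\le r$, it takes values in $[r,\sqrt2r]$, where squaring is $2\sqrt2r$-Lipschitz. Thus $\operatorname{Var}(|K\Delta|^2)\le8r^2\eta^2$.

Finally, $K\Delta=G_1-G_2$ for independent copies of the centered vector $G=K\xi$. Expanding the square gives
$$\operatorname{Var}(|K\Delta|^2)=2\operatorname{Var}(|G|^2)+4\|\operatorname{Cov}G\|_F^2\ge\|\operatorname{Cov}(K\Delta)\|_F^2 .\qquad∎$$

The second lemma repeats the swaps. For an integer $J\ge1$, let $K_J$ equal $K$ on the planes with $\cos\theta\sin\theta\ge1/J$, and zero elsewhere. Put $D:=K_J\Delta$. This vector is symmetric, takes at most $n^2$ values, and lies in the range $E$ of $PK_J$.

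**Lemma 11.** *For every integer $t\ge1$, there are at most $4^t$ random operators $L_\omega$ on $E$, all diagonal in one fixed orthonormal basis, such that*
$$\tfrac12I\preceq\sum_\omega L_\omega^2\preceq I,\qquad\mathbb E\sum_\omega L_\omega^4\preceq(7/8)^tI .$$
*Moreover, for every outcome of these operators,*
$$W\Big(D,\ \sum_\omega L_\omega D_\omega+F\Big)^2\le8J^2t^2\kappa^2,$$
*where the $D_\omega$ are independent copies of $D$ and $F$ is some random vector independent of them.*

*Proof.* Let $Y=K_J(X_1-X_2)$ and $Y'=K_J(X_1'-X_2')$, using two independent copies of the pair $(X,X')$. Then $PY=D$ and $W(Y,Y')\le\tau:=\sqrt2\kappa$.

The vector $Y$ is $P$-split with symmetric components, so its law is invariant under the reflection $2P-I$. In the same way, $Y'$ is $Q$-split and its law is invariant under $2Q-I$. Hence the orthogonal map $U=(2Q-I)(2P-I)$ satisfies $W(UY,Y)\le2\tau$, and so $W(U^jY,Y)\le2j\tau$.

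On each plane, $U$ is a rotation by $2\theta$. Define
$$\Pi_{2j}=U^jPU^{-j},\qquad\Pi_{2j+1}=U^jQU^{-j}.$$
On each plane, $\Pi_m$ projects onto the line at angle $m\theta$ from the range of $P$. The vector $U^jY$ is $\Pi_{2j}$-split, and $U^jY'$ is $\Pi_{2j+1}$-split. Thus $Y$ is within $m\tau$ of a $\Pi_m$-split vector, and (1) gives $W(S_{\Pi_m}Y,Y)\le2m\tau$.

Choose $m_1,\dots,m_t$ independently and uniformly in $\{1,\dots,J\}$. For each outcome, set
$$Y^*=S_{\Pi_{m_1}}S_P\cdots S_{\Pi_{m_t}}S_P\,Y .$$
Each swap is a contraction for $W$, and $S_P$ fixes the law of $Y$. So $W(Y^*,Y)\le2Jt\tau$.

Write $\Pi^{(0)}=\Pi$ and $\Pi^{(1)}=I-\Pi$. Expanding the swaps gives
$$PY^*=\sum_{a,b\in\{0,1\}^t}P\,\Pi_{m_1}^{(a_1)}P^{(b_1)}\cdots\Pi_{m_t}^{(a_t)}P^{(b_t)}\,Y_{a,b},$$
where the $Y_{a,b}$ are independent copies of $Y$. Let the $L_\omega$ be the products with $b_t=0$, and let $F$ be the sum of the terms with $b_t=1$. This proves the Wasserstein bound. Each $L_\omega$ preserves the line that $E$ cuts out of each retained plane, so these operators are simultaneously diagonal.

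It remains to compute the scalars $\ell_\omega$ by which they act on one such line. Put $c=\cos m_q\theta$, $s=\sin m_q\theta$ and $p_q=2c^2s^2\le\frac12$. In the basis adapted to $P$, each diagonal entry of $\Pi_{m_q}^{(a)}$ takes the values $c^2$ and $s^2$ as $a$ varies. Each off-diagonal entry takes the values $\pm cs$. Squaring the entries and summing over $a$ gives the matrix $\begin{pmatrix}1-p_q&p_q\\p_q&1-p_q\end{pmatrix}$. Doing the same with fourth powers gives a matrix with row sums $(1-p_q)^2$. Therefore
$$\sum_\omega\ell_\omega^2=\frac12\Big(1+\prod_q(1-2p_q)\Big)\in\big[\tfrac12,1\big],\qquad\sum_\omega\ell_\omega^4\le\prod_q(1-p_q).$$
Finally, $p_q=(1-\cos4m_q\theta)/4$, and $\big|\sum_{m=1}^J\cos4m\theta\big|\le1/\sin2\theta\le J/2$. So $\mathbb Ep_q\ge1/8$. ∎

The third lemma uses the size of the vocabulary.

**Lemma 12.** *Let $h\ge16$ and $v>0$. Let $y_\omega$ be at most $e^h$ fixed vectors, and put $\Gamma=\sum_\omega y_\omega y_\omega^\top$. Let $\mathcal C$ be a set of at most $e^{2h}$ points, and let $\sigma_\omega$ be independent uniform signs. Assume that*
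$$\operatorname{tr}\Gamma\ge\frac v4,\qquad\max_\omega|y_\omega|^2\le\frac v{200h^3},\qquad\mathbb E\operatorname{dist}\Big(\sum_\omega\sigma_\omega y_\omega,\,\mathcal C\Big)^2\le\frac v{200h^{1/4}}.$$
*Then $\|\Gamma\|_F^2\ge v^2\log h/(1600h)$.*

*Proof.* Rescale so that $v=1$. Put $\beta=200h^{5/4}$ and $Y=\sum_\omega\sigma_\omega y_\omega$. By Jensen's inequality,
$$e^{-h/2}\le\mathbb E\,e^{-\beta\operatorname{dist}(Y,\mathcal C)^2/2}\le\sum_{c\in\mathcal C}\mathbb E\,e^{-\beta|Y-c|^2/2}.$$

Let $g$ be a standard Gaussian vector, and put $x_\omega=\sqrt\beta\langle g,y_\omega\rangle$. Since $e^{-\beta|x|^2/2}=\mathbb E\,e^{\mathrm i\sqrt\beta\langle g,x\rangle}$, each term of the last sum is at most $\mathbb E\prod_\omega|\cos x_\omega|$. Each $x_\omega$ is Gaussian with variance at most $h^{-7/4}$, and $|\cos x|\le e^{-x^2/2}$ for $|x|\le1$. Separating the event that some $|x_\omega|>1$, we obtain
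$$e^{-5h/2}\le\det(I+\beta\Gamma)^{-1/2}+2e^{h-h^{7/4}/2}.$$
For $h\ge16$, the last term is at most $2e^{-3h}$. Hence $\log\det(I+\beta\Gamma)\le6h$.

Let $\lambda=\log h/(200h)$, so that $\log(1+\beta\lambda)\ge\frac14\log h$. By concavity, $\log(1+\beta x)\ge\frac{x}{4\lambda}\log h$ for $0\le x\le\lambda$. So the eigenvalues of $\Gamma$ that are at most $\lambda$ have sum at most $24\lambda h/\log h<1/8$. The remaining eigenvalues have sum at least $1/8$, and therefore $\|\Gamma\|_F^2\ge\lambda/8$. ∎

**Proof of Proposition 6.** Let $h=\max(\log n,600)$, so that $\sqrt{h/\log h}\le C\Lambda_n$. Let $t$ be the least integer with
$$\delta:=(7/8)^t\le(10h)^{-6}.$$
Then $t\le45\log(10h)+1$, which gives $4^t\le e^h$ and $h^{1/8}t\le C\Lambda_n$.

Fix a factor and an integer $J\ge1$, and put
$$v_0=\|K\Delta\|^2,\qquad v=\|D\|^2,\qquad\mathcal E=8J^2t^2\kappa^2.$$
We claim that
$$v_0\le C\big(r^2/J^2+h^{1/4}\mathcal E+\Lambda_nb\big).\tag{3}$$

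We have $v_0-v\le\|\Delta\|^2/J^2\le2r^2/J^2$. So (3) holds unless
$$v>v_0/2,\qquad v>b,\qquad v>1000h^{1/4}\mathcal E,$$
and we assume these three inequalities. The vector $D$ is an orthogonal projection of $K\Delta$. By Lemma 10, its covariance $\Sigma$ satisfies $\|\Sigma\|_F\le b$, and
$$\mathbb E|D|^4\le v_0^2+b^2\le5v^2 .$$

Take $L_\omega$, $D_\omega$ and $F$ from Lemma 11, and put $y_\omega=L_\omega D_\omega$. Each of the following four events fails with probability at most $1/5$.

**(a)** $\sum_\omega|y_\omega|^4\le25\delta v^2$.

Indeed, $|L_\omega x|^4\le|x|^2\langle L_\omega^4x,x\rangle$ by Cauchy–Schwarz. So the sum has mean at most $5\delta v^2$, and Markov's inequality applies.

**(b)** $\sum_\omega|y_\omega|^2\ge v/4$.

Given the operators, the terms are independent and the sum has mean at least $v/2$. By the computation in (a), its conditional variance has expectation at most $5\delta v^2$. Chebyshev's inequality bounds the failure probability by $80\delta$.

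**(c)** $\sum_{\omega\ne\omega'}\langle y_\omega,y_{\omega'}\rangle^2\le5b^2$.

Given the operators, the mean is at most $\|\sum_\omega L_\omega\Sigma L_\omega\|_F^2$. In the diagonalizing basis, this matrix has entries $\Sigma_{pq}\sum_\omega\ell_\omega(p)\ell_\omega(q)$. By Cauchy–Schwarz, their absolute values are at most $|\Sigma_{pq}|$. So the mean is at most $b^2$, and Markov's inequality applies.

**(d)** $\mathbb E_\sigma\operatorname{dist}(\sum_\omega\sigma_\omega y_\omega,\mathcal C)^2\le5\mathcal E$, where $\mathcal C=\operatorname{supp}(D)-F$.

The $D_\omega$ are symmetric, so inserting independent signs does not change the law of $\sum_\omega y_\omega+F$. By Lemma 11, the left side has mean at most $\mathcal E$, and Markov's inequality applies.

Fix an outcome for which all four events hold. By (a), (b) and (d), the hypotheses of Lemma 12 are satisfied. Combining its conclusion with (a) and (c) gives
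$$\frac{v^2\log h}{1600h}\le\|\Gamma\|_F^2\le5b^2+25\delta v^2 .$$
The last term is less than half of the left side. Hence $v\le C\Lambda_nb$, which proves (3).

We now choose $J$. Put $x=h^{1/8}t\kappa$, so that the first two terms in (3) are $r^2/J^2+8J^2x^2$.

- If $0<x<r$, take $J=\lceil\sqrt{r/x}\,\rceil$.
- If $x=0$, let $J\to\infty$.
- If $x\ge r$, use $v_0\le r^2\le rx$ directly.

In every case $v_0\le C(rx+\Lambda_nb)$. By (2), $v_0=2\|(I-P)Q\xi\|^2$. Restoring the index, we have shown that
$$\|(I-P_i)Q\xi_i\|^2\le C\Lambda_n\,r_i(\eta_i+\kappa_i).$$

It remains to sum over the factors. Since $\eta_i\le\|P_i(X-X')\|$, we have $\sum_i\eta_i^2\le\varepsilon^2$. Since $|K_iy|\le|P_iQy|+|P_iy|$ for every $y$, we have $\sum_i\kappa_i^2\le4\varepsilon^2$. The result follows from Cauchy–Schwarz and $\sum_ir_i^2=1$. ∎

## B. Proofs of the Remaining Statements

Here $X'$ again denotes the cloud of $u'$. We write $\bar X=\sum_i\xi_i$ and $\bar X'=\sum_j\xi'_j$ for the centered clouds. Centering does not increase the cost of any coupling.

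**Proof of Theorem 4.** Let $\varepsilon=W(X,X')\le2$. For signs $\sigma_j$, consider the projection $Q=\sum_j\frac{1+\sigma_j}2Q_j$. By Lemma 3, $X'$ is $Q$-split, so (1) gives $W(S_QX,X)\le2\varepsilon$. Moreover,
$$(I-P_i)Q\xi_i=\tfrac12\sum_j\sigma_j(I-P_i)Q_j\xi_i .$$
Averaging Proposition 6 over uniform signs therefore gives
$$\mathcal L:=\sum_{i,j}\|(I-P_i)Q_j\xi_i\|^2\le C\Lambda_n\varepsilon .$$

Define the table $w_{ij}=Q_j\xi_i^{(j)}$, where all the $\xi_i^{(j)}$ are independent and $\xi_i^{(j)}$ has the law of $\xi_i$. Its $j$-th column sum has the law of $Q_j\bar X$, while $\xi'_j=Q_j\bar X'$. So the columns contribute at most $\varepsilon^2$ to $R$.

Let $w=\sum_{i,j}w_{ij}$. Coupling the columns independently shows that $W(w,\bar X')\le\varepsilon$. Hence $W(w,\bar X)\le2\varepsilon$, and
$$\sum_iW(P_iw,\xi_i)^2\le4\varepsilon^2 .$$
The $i$-th row sum differs from $P_iw$ by
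$$\sum_j(I-P_i)w_{ij}-\sum_{i'\ne i}\sum_jP_iw_{i'j}.$$
The terms here are independent and centered, so the squared norms of these differences add up, over $i$, to $2\mathcal L$. Thus the rows contribute at most $4\mathcal L+8\varepsilon^2$, and
$$R\le4\mathcal L+9\varepsilon^2\le C\Lambda_n\varepsilon .\qquad∎$$

**Proof of Proposition 5.** Let $m$ be the largest integer with $m(3\sqrt m)^m\le n$, so that $m$ is of order $\Lambda_n^2$. Let $g\sim N(0,I_m/m)$. We modify $g$ in three steps.

1. Replace $g$ by $g/|g|$. This costs at most $\sqrt{2/m}$ in $W$, since $\mathbb E(|g|-1)^2\le\mathbb E(|g|^2-1)^2=2/m$.
2. Round to an $m^{-1/2}$-net of the unit sphere with at most $(3\sqrt m)^m$ points. This costs at most $1/\sqrt m$.
3. Round the probabilities down to multiples of $1/n$, and put the remaining mass on one point of the net. That mass is at most $1/m$, so this costs at most $2/\sqrt m$.

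We obtain unit vectors $a_1,\dots,a_n$ whose uniform law is within $5/\sqrt m$ of the law of $g$. A small perturbation makes them distinct and preserves this bound. Define
$$u_{(p,q)}=(a_p,a_q)/\sqrt2,\qquad u'=Ou,\qquad O(x,y)=(x-y,\,x+y)/\sqrt2 .$$
Both clouds are within $5/\sqrt m$ of the rotation-invariant law $N(0,I_{2m}/(2m))$. Hence $W(X,X')\le10/\sqrt m$.

Let $P_1,P_2$ project onto the two coordinate blocks, and let $Q_j=OP_jO^\top$. All principal angles between the ranges of $P_i$ and $Q_j$ equal $\pi/4$. Therefore
$$|(I-P_i)x|^2+|(I-Q_j)x|^2\ge(1-1/\sqrt2)|x|^2\ge|x|^2/4 .$$

Consider any table, with error $R_0$, and put $s^2=\sum_{i,j}\|w_{ij}\|^2$. Since $(I-P_i)\xi_i=0$, the error of row $i$ is at least $\sum_j\|(I-P_i)w_{ij}\|^2$. The same holds for columns, so $R_0\ge s^2/4$. The triangle inequality on the rows then gives
$$\|\bar X\|\le s+\sqrt{R_0}\le3\sqrt{R_0}.$$
Since $\|\bar X\|^2=1-|\mathbb EX|^2\ge1-25/m$, we get $R_0\ge1/10$ when $m\ge250$. ∎

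For the remark following Proposition 5, take $m=1$ and omit normalization. Round a standard Gaussian to $n$ equally spaced points in $[-2\sqrt{\log n},2\sqrt{\log n}]$, with the induced weights. This costs $O(\sqrt{\log n}/n)$, and the lower bound on $R$ is proved in the same way.

**Proof of Corollary 8.** Take the table from the proof of Theorem 4, with error $R_0\le C\Lambda_n\varepsilon$. Mark one entry of largest norm in each row, and one in each column. The entries marked twice form a partial matching $\mathcal M$. By Definition 7,
$$\sum_{(i,j)\notin\mathcal M}\|w_{ij}\|^2\le R_0/\gamma .$$
Deleting these entries and applying the triangle inequality gives
$$\sum_{\mathcal M}W(\xi_i,\xi'_j)^2+\sum_{i\text{ unmatched}}\|\xi_i\|^2+\sum_{j\text{ unmatched}}\|\xi'_j\|^2\le CR_0/\gamma.\tag{4}$$

Now use the given coupling. Since $\xi_j'=Q_j\bar X'$, we have $\sum_j\|Q_j\bar X-\xi'_j\|^2\le\varepsilon^2$. By independence,
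$$\begin{aligned}\sum_{\mathcal M}\|\xi_i-Q_j\bar X\|^2&=\sum_{\mathcal M}\Big(\|(I-Q_j)\xi_i\|^2+\sum_{i'\ne i}\|Q_j\xi_{i'}\|^2\Big)\\&\le2\sum_{\mathcal M}\|(I-Q_j)\xi_i\|^2+\sum_{i\text{ unmatched}}\|\xi_i\|^2 .\end{aligned}$$
Finally, $\|(I-Q_j)\xi_i\|\le W(\xi_i,\xi'_j)$, so (4) and the triangle inequality complete the proof. ∎

**Proof for Example 2.** Suppose that $R=0$ on the line. A minimizing sequence of tables has bounded second moments, so a subsequence converges weakly to an array of independent variables with exact row and column sums.

A two-point law has only trivial independent summands. So some entry is a translate of the uniform law on $\{0,1\}$. This entry is not a summand of the two-point law on $\{0,3\}$. It is not a summand of the uniform law on $\{0,1,2\}$ either, whose characteristic function does not vanish at $\pi$. This is a contradiction.

For $m$ copies, project any table onto one coordinate. Merge the rows and columns that belong to other coordinates into the remaining ones. This gives a $2\times2$ table for the rescaled one-dimensional example, with error at least $c/m$ for an absolute $c>0$. Merging does not increase the error, since $W^2$ is subadditive over independent centered summands. The squared distance $W^2$ between vectors is at least the sum of its values over coordinates. Hence $R\ge c$.

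The estimate on norms follows from $\mathbb E(|X|-1)^2\le\operatorname{Var}(|X|^2)=O(1/m)$. ∎

**Proof for Example 9.** Scale the simplex to have side $\sqrt2$, so that it is isometric to a set of standard basis vectors. A greedy partition divides the $w_j$ into two groups whose sums $w,w'$ both have squared norm at least $\frac12(\sum_j\|w_j\|^2-\max_j\|w_j\|^2)$. It therefore suffices to show that
$$\min(\|w\|,\|w'\|)\le C\eta,\qquad\text{where }\eta=W(w+w',\xi).$$
Since $\|w\|\le1+\eta$, we may assume that $\eta\le1/100$.

Take independent copies $w_1,w_2$ of $w$ and $w_1',w_2'$ of $w'$, and put $\Delta=w_1-w_2$ and $\Delta'=w_1'-w_2'$. Let $s_{ab}$ be a vertex nearest to $w_a+w_b'$, and let $\zeta$ be the sum of the four distances. Then $\|\zeta\|\le4\eta$.

If $\zeta<1$, the integer vector $s_{11}-s_{12}-s_{21}+s_{22}$ vanishes. Then $s_{11}\in\{s_{12},s_{21}\}$, so $\min(|\Delta|,|\Delta'|)\le\zeta$. In all cases $|\Delta|,|\Delta'|\le\sqrt2+\zeta$. Hence $\min(|\Delta|,|\Delta'|)\le3\zeta$ always.

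Two independent vertices differ with probability at least $1/2$. By Markov's inequality, $|\Delta+\Delta'|\ge1$ with probability at least $2/5$. So we may assume that $|\Delta'|\ge1/2$ with probability at least $1/5$. Independence then gives $\|\min(|\Delta|,1/2)\|\le C\eta$. Since $|\Delta|\le3\min(|\Delta|,1/2)+\zeta$, we conclude that $\|w\|\le\|\Delta\|\le C\eta$. ∎
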